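\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qa}{\tilde{Q}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\greedy}{\textsc{GreedyTrack}}
\newcommand{\modgreedy}{\textsc{ModifiedGreedy}}

\title{Short Proofs for Tracking with Imprecise Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tracker follows an equally fast target, guided by a sensor whose error can be a $1/\lam$ fraction of the distance between them. Klein and Suri showed that, for the best deterministic tracker, this distance grows at the worst-case rate $\Theta(\lam^{-2})$ in the open plane. Among worst-case polygonal obstacles, with distance and error measured along shortest paths, the rate is $\Theta(\lam^{-1})$. We give simpler proofs of both results. The planar lower bound follows from one linear identity. For obstacles, we replace the channel-and-gadget construction by an explicit, infinite but locally finite family of hexagons, among which the target takes one sidestep and then runs in a straight line. This also shows that the worst-case long-run rate among obstacles is $(2+o(1))/\lam$ as $\lam\to\infty$.
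\end{abstract}

\section{Introduction}

A pursuer with perfect information never loses ground to an equally fast evader: it heads for the evader's current position. A small amount of adversarial noise changes this. Rote~\cite{Rote} studied a sensor of bounded \emph{absolute} error, and found that the distance grows as $\Theta(t^{1/3})$. The hunter-and-rabbit problem of the 2017 International Mathematical Olympiad~\cite{IMO} is a discrete relative of his game. Vander Hook and Isler~\cite{VI} obtained linear growth against a pursuer who senses only a noisy bearing. Our subject is the \emph{relative} error model, whose growth rates were determined by Klein and Suri~\cite{KS}. They credit earlier work on capture time in this model to Kuntsevich et al. We know of no previous simplification of the proofs in~\cite{KS}.

\paragraph{Motivation and the Problem Statement.}
The rates in~\cite{KS} have a simple form, but the lower bounds rest on estimates of nested radicals in the plane, and on an elaborate maze in the presence of obstacles. Our aim is to do without both.

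Let $P(t)$ and $Q(t)$ be the positions of the tracker and the target. Both have speed at most one, except in Section~\ref{sec:speed}. Write $\dist$ for the shortest path distance, which is Euclidean if there are no obstacles, and let $D(t)=\dist(P(t),Q(t))$, with $D(0)>0$. The tracker receives a \emph{report} $\Qa(t)$. For a fixed precision $\lam\ge1$, every report must be \emph{valid}:
\[
  \dist(Q(t),\Qa(t))\;\le\; D(t)/\lam .
\]

As in~\cite{KS}, the tracker is deterministic: the reports before time $t$ determine its path up to time $t$. A lower bound must supply, for each such strategy, a target path and valid reports that defeat it. We extend a strategy arbitrarily to invalid reports, so that we may construct the reports first and check validity afterwards. Our lower bounds let the tracker know $\lam$, the map and $Q(0)$. The reports are its only other input; we do not treat the variant, mentioned in passing in~\cite{KS}, that also reveals the exact radius $D(t)/\lam$.

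\paragraph{Our Results.}
We reprove the two tight bounds of~\cite{KS} for every $\lam\ge1$. Three of the four strategies work in phases, and~\cite{KS} proves their guarantees at the ends of phases. We do the same, and also obtain the same orders of growth at all times $t\ge 8D(0)$.

In the plane, the greedy tracker keeps $D(t)\le D(0)+t/\lam^2$, and the target can force $D(t)\ge D(0)+t/(20\lam^2)$ at the ends of phases. The target's maneuver is that of~\cite{KS}, and is familiar from the absolute error setting~\cite{Rote,IMO}: take one of two rays, and report the point midway between them. What changes is the analysis. We follow the target's \emph{lead} along each ray, which is an affine function of the tracker's position. (Such projections, the Busemann functions of the rays, are a classical tool.) One formula for the lead gives both the validity of the reports and the gain in distance. It replaces the Gap Invariant of~\cite{KS}, its auxiliary constant $\alpha$, and Lemmas~1 and~2 there, and the tracker's best response never has to be identified. For $\lam\ge2$, the same formula shows that a tracker needs extra speed $\Omega(\lam^{-2})$ to keep the distance bounded.

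Among obstacles, the tracker can hold the rate to $2/(\lam+1)$ at the ends of its phases. We show that, in a suitable environment, the target can force any rate below $2/(\lam+2)$ at the ends of its own phases; the rate in~\cite{KS} is $1/(2\lam+2)$. We keep their idea of repeatedly branching routes with costly cross-connections, and, like theirs, our environment is infinite and depends on $\lam$ and $D(0)$. But one formula describes all our obstacles, no channels or junctions of prescribed length have to be built, and a single lemma carries the analysis.

The upper bounds use the strategies and the ideas of~\cite{KS}. We include short proofs to keep the paper self-contained.

\paragraph{Organization.}
Section~\ref{sec:plane} treats the open plane, Section~\ref{sec:speed} a faster tracker, and Section~\ref{sec:obstacles} obstacles. Section~\ref{sec:dim} passes to higher dimensions, and Section~\ref{sec:end} concludes.

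\section{Tracking in the Open Plane}
\label{sec:plane}

\subsection{The Tracker's Strategy and the Upper Bound}

\paragraph{\greedy~\cite{KS}.}
For almost every $t$, the tracker's velocity points at $\Qa(t)$ and has full magnitude. It is zero if $\Qa(t)=P(t)$.

\begin{theorem}\label{thm:upper}
In the open plane, \greedy{} ensures $D(t)\le D(0)+t/\lam^2$ for all $t\ge0$.
\end{theorem}

\begin{proof}
The function $D$ is Lipschitz, so it suffices to bound $D'$ almost everywhere. Where $D=0$, the derivative is zero if it exists. Elsewhere, let $u=(Q-P)/D$. The report lies in the disk of radius $D/\lam$ about $Q$, so the tracker's heading is within angle $\arcsin(1/\lam)$ of $u$. For a tracker of speed $\sigma$ this gives
\begin{equation}\label{eq:upper}
  D'\;=\;\ip{Q'}{u}-\ip{P'}{u}\;\le\;1-\sigma\sqrt{1-\lam^{-2}} .
\end{equation}
(If $\Qa=P$, then $\lam=1$ and the bound still holds.) For $\sigma=1$ the right side is at most $\lam^{-2}$, because $\sqrt z\ge z$ on $[0,1]$.
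\end{proof}

\subsection{The Target's Strategy and the Lower Bound}

The tracker cannot gain on a target in the direction in which that target runs, and it cannot keep pace in two directions at once. The first fact makes the reports valid, and the second makes the distance grow.

\begin{theorem}\label{thm:lower}
In the open plane, against any deterministic tracker, the target can play in phases, each of duration at least $2D(0)$, so that $D(t)\ge D(0)+t/(20\lam^2)$ whenever a phase ends at time $t$.
\end{theorem}

\begin{proof}
Let $\theta=\arctan\frac1{2\lam}$. Suppose that a phase starts with the tracker at $p$ and the target at $q$, at distance $d$. The phase lasts $2d$, and $s$ denotes the time since its start. Let $v_+$ and $v_-$ be the unit vectors at angle $\theta$ on either side of $q-p$. Their mean $m$ satisfies $\|m\|=\cos\theta$ and $\|v_\pm-m\|=\sin\theta$.

The target follows one of the two runs $q+sv_\pm$, and in both cases reports $q+sm$. The tracker's path $P(s)$ is therefore the same for both. On each run, the distance is at least the \emph{lead}
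\begin{equation}\label{eq:lead}
  L_\pm(s)\;=\;\ip{q+sv_\pm-P(s)}{v_\pm}
          \;=\;d\cos\theta+s-\ip{P(s)-p}{v_\pm}.
\end{equation}
Since $\|P(s)-p\|\le s$, we have
\[
  L_\pm(s)\;\ge\; d\cos\theta
  \qquad\text{and}\qquad
  \frac{L_+(s)+L_-(s)}2\;\ge\; d\cos\theta+s(1-\cos\theta).
\]
By the first inequality the reports are valid on both runs, as their error is $s\sin\theta\le 2d\sin\theta=(d\cos\theta)/\lam$. By the second, with $s=2d$, one of the runs ends at distance at least $d+d(1-\cos\theta)$. The target takes that run. Its gain per unit of time is at least
\[
  \frac{1-\cos\theta}{2}\;\ge\;\frac{\sin^2\theta}{4}
  \;=\;\frac1{16\lam^2+4}\;\ge\;\frac1{20\lam^2},
\]
and summing over the phases proves the theorem.
\end{proof}

\paragraph{Remark.}
The same play gives a bound at intermediate times. Put $\kappa=1-\cos\theta$, so that $1/(10\lam^2)\le\kappa<1/8$. If $t$ lies in a phase with initial distance $d$, then $D(t)\ge(1-\kappa)d$ and $(1+\kappa)d\ge D(0)+\kappa t/2$. Hence, for all $t\ge8D(0)$,
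\[
  D(t)\;\ge\;(1-2\kappa)\bigl(D(0)+\kappa t/2\bigr)
      \;\ge\;D(0)+\kappa t/8\;\ge\;D(0)+t/(80\lam^2).
\]
Some initial delay is unavoidable, since a tracker that runs straight to $Q(0)$ has $D(t)\le D(0)$ until time $D(0)$.

\section{Tracking with a Speed Advantage}
\label{sec:speed}

The two proofs adapt directly to a tracker of maximum speed $\sigma$.

\begin{theorem}\label{thm:speed}
In the open plane, if $\lam>1$ and $\sigma=(1-\lam^{-2})^{-1/2}$, then \greedy{} keeps $D(t)\le D(0)$. If $\lam\ge2$ and $\sigma\le1+1/(16\lam^2)$, then no deterministic tracker can keep $D(t)$ bounded.
\end{theorem}

\begin{proof}
The first claim follows from~\eqref{eq:upper}. For the second, let $\beta=1/(16\lam^2)\le1/64$, and use phases of duration $3d/2$ with $\tan\theta=5/(8\lam)$. Then $\sec\theta<1.05$, and so $\sec\theta-1=\tan^2\theta/(1+\sec\theta)>3\beta$. Now $\|P(s)-p\|\le(1+\beta)s$, and~\eqref{eq:lead} gives
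\[
  L_\pm(s)\;\ge\;d\cos\theta-\tfrac3{128}d
  \;\ge\;\tfrac{15}{16}d\cos\theta\;=\;\lam\cdot\tfrac32 d\sin\theta .
\]
Thus the reports are valid. The mean of the two final leads is at least
\[
  d\cos\theta+\tfrac32d\bigl(1-(1+\beta)\cos\theta\bigr)
  \;=\;d+\tfrac12 d\cos\theta\,(\sec\theta-1-3\beta),
\]
so each phase multiplies the distance by at least a fixed factor greater than one.
\end{proof}

For $\lam\ge2$ we have $(1-\lam^{-2})^{-1/2}\le1+5/(8\lam^2)$, by convexity in $\lam^{-2}$ and a check at $\lam=2$. The two bounds on $\sigma-1$ therefore differ by a factor of at most $10$. The analysis in~\cite{KS} gives $10.23$, and a factor of $5.32$ is announced there without details.

\section{Tracking among Obstacles}
\label{sec:obstacles}

The players and the reports are now confined to the \emph{free space}, the complement of the interiors of a locally finite set of polygons. Both $D(t)$ and the error are measured along shortest paths. This is the \emph{path proportionate error} model of~\cite{KS}.

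\subsection{The Upper Bound}

\paragraph{\modgreedy~\cite{KS}.}
In each phase, the tracker takes a shortest path to the report it received when the phase began.

\medskip\noindent
To prevent the phases from accumulating, we let the tracker wait on arrival, if necessary, so that no phase is shorter than the first. (If the first has length zero, then $\lam=1$, and standing still forever meets all the bounds below.)

\begin{theorem}\label{thm:obsupper}
Let $B(t)=D(0)+2t/(\lam+1)$. Under path proportionate error, \modgreedy{} ensures $D(t)\le B(t)$ at the end of each phase, and $D(t)\le(1+2/\lam)B(t)$ at all times. In particular, $D(t)\le D(0)+5t/\lam$ for all $t\ge D(0)$.
\end{theorem}

\begin{proof}
Suppose that a phase begins at time $t$, with $D(t)\le b:=B(t)$. Its duration $\tau$ is at most $(1+1/\lam)b$, because this bounds both the length of the route and the duration of the first phase. For $0\le s\le\tau$, going from the tracker to the target by way of $\Qa(t)$ and $Q(t)$ shows that
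\[
  D(t+s)\;\le\;(\tau-s)+b/\lam+s\;=\;\tau+b/\lam .
\]
By the bound on $\tau$, this is at most $b+2\tau/(\lam+1)=B(t+\tau)$, and also at most $(1+2/\lam)b$. Induction gives the first two claims. The last follows from $(1+2/\lam)B(t)\le D(0)+(2D(0)+3t)/\lam$.
\end{proof}

\subsection{The Lower Bound}

The target will run north in a very thin strip, which is split into lanes by more and more \emph{fences}. A fence is a stack of $\Lambda$-shaped obstacles with slits between them. The slits keep the two sides close enough for one report to serve both. But a tracker on the wrong side has to move south in order to cross, and it can never recover the time lost.

\subsubsection{The Fences and the Target's Strategy}

Fix a rate $0<\rho<2/(\lam+2)$. By scaling we may take $D(0)=1$, with $P(0)=(0,-1)$ and $Q(0)=(0,0)$. Choose $0<\eps<1/\lam$ such that $\rho':=2\eps/(1+2\eps)$ exceeds $\rho$, and then $\delta>0$ so small that
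\begin{equation}\label{eq:delta}
  3\delta\le(1/\lam-\eps)(1-\delta)
  \qquad\text{and}\qquad
  2\delta\le\rho'-\rho .
\end{equation}
For $i\ge0$, set
\[
  d_i=(1-\delta)(1+2\eps)^i,\qquad y_i=d_1+\dots+d_i,\qquad t_i=y_i+\delta ,
\]
with $y_0=0$. Phase $i$ is the time interval $[t_i,t_{i+1})$. The target will start it at height $y_i$, and at distance at least $d_i$ from the tracker.

\paragraph{The fences.}
Carry out the middle-thirds construction of the Cantor set on $[0,\delta]$. Level $i$ consists of $2^i$ closed intervals, and their open middle thirds are the \emph{gaps} of level $i$. For such a gap $G$, let $g$ be the tent function that equals $y_i$ at the ends of $G$, equals $y_i+\eps d_i+\delta$ at its midpoint, and is linear on each half. The fence over $G$ consists of the hexagons
\begin{equation}\label{eq:fence}
  \{(x,y):\ x\in G,\ \ 2k\delta<y-g(x)<(2k+1)\delta\},
  \qquad k=0,1,2,\dots
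\end{equation}
There are no other obstacles. The hexagons have disjoint closures, and a bounded region meets only finitely many of them, since $y_i\to\infty$. The half-plane $y\le0$ is free, and so is every vertical line through the Cantor set.

\paragraph{The strategy.}
We define the reports together with nested intervals $I_0=[0,\delta]\supset I_1\supset\cdots$, where $I_i$ has level $i$. Before time $t_0$, report the origin. In phase $i$, let $c_i$ be the midpoint of $I_i$, and let $g_i$ be the tent function of its middle third. Report the point
\[
  \Qa(t)=\bigl(c_i,\ g_i(c_i)+k\delta\bigr),
  \qquad k=\lfloor(t-t_i)/\delta\rfloor .
\]
The reports so far determine $P(t_{i+1})$. If its $x$-coordinate is at most $c_i$, let $I_{i+1}$ be the right third of $I_i$. Otherwise let it be the left third.

This recursion does not refer to the target's position, so the tracker's strategy alone determines the common point $x^*$ of all the $I_i$. The target steps sideways to $(x^*,0)$ during $[0,\delta]$, and then runs north forever:
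\[
  Q(t)=(x^*,\,t-\delta)\qquad\text{for }t\ge\delta .
\]

\subsubsection{The Lag and the Proof of the Lower Bound}

Let $W$ be any free path of speed at most one that starts at $P(0)$. Its \emph{lag} $\ell(t)$ is $t-\delta$ minus the height of $W(t)$. The lag starts at $d_0$ and never decreases. A descent by $a$ takes time at least $a$, and so raises the lag by at least $2a$.

\begin{lemma}\label{lem:lag}
Suppose that $W$ agrees with the tracker's path up to time $t_i$, and that the $x$-coordinate of $W(t)$ lies in $I_i$ for some $t\ge t_i$. Then $\ell(t)\ge d_i$.
\end{lemma}

\begin{proof}
The case $i=0$ holds because the lag never decreases. Assume the lemma for $i$, and let $W$ and $t$ satisfy its hypotheses for $i+1$. By the choice of $I_{i+1}$, there is a time interval $[s,s']\subseteq[t_{i+1},t]$ during which $W$ passes from the line $x=c_i$ to an end of the middle third of $I_i$, staying over that gap until time $s'$. By induction, $\ell(s)\ge d_i$.

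During $[s,s']$, the continuous quantity $y-g_i(x)$ avoids the open intervals in~\eqref{eq:fence}. So either it stays nonpositive, or it varies by at most $\delta$. In the first case $W$ passes below the fence: $W(s')$ has height at most $y_i$, and $\ell(s')\ge t_{i+1}-\delta-y_i=d_{i+1}$. In the second case $W$ follows a slit. As $g_i$ falls by $\eps d_i+\delta$, the path descends by at least $\eps d_i$, and $\ell(s')\ge d_i+2\eps d_i=d_{i+1}$. Finally, $\ell(t)\ge\ell(s')$.
\end{proof}

\begin{theorem}\label{thm:obslower}
Let $\lam\ge1$ and $0<\rho<2/(\lam+2)$. In the environment above, against any deterministic tracker, the reports are valid under path proportionate error, and $D(t_i)\ge D(0)+\rho t_i$ for every $i\ge1$. Moreover, $D(t)\ge D(0)+\rho t/4$ for all $t\ge3D(0)$.
\end{theorem}

\begin{proof}
Let $t$ lie in phase $i$. Let $W$ follow the tracker until time $t$, and then take a shortest path to $Q(t)$ at unit speed. It arrives at time $t+D(t)$ and height $t-\delta$, so its lag on arrival is $D(t)$. Since $x^*\in I_i$, Lemma~\ref{lem:lag} gives $D(t)\ge d_i$.

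To check validity, walk from $\Qa(t)$ down the graph of $g_i+k\delta$ towards $I_{i+1}$. This follows an edge of a hexagon and ends at height $y_i+k\delta$. Go north by less than $\delta$ to the target's height, and then horizontally to $Q(t)$. The last leg is free, because all obstacles over $I_{i+1}$ lie above height $y_{i+1}$. The route moves at most $\eps d_i+2\delta$ vertically and at most $\delta$ horizontally, so by~\eqref{eq:delta},
\[
  \dist(\Qa(t),Q(t))\;\le\;\eps d_i+3\delta\;\le\;d_i/\lam\;\le\;D(t)/\lam .
\]
Before time $t_0$, the error is at most $\delta\le(1-\delta)/\lam\le D(t)/\lam$.

For the growth, sum the identities $d_j-d_{j-1}=\rho'd_j$ to get $d_i=1-\delta+\rho'y_i$. For $i\ge1$ we have $t_i\ge1$, and therefore
\[
  D(t)\;\ge\;d_i\;\ge\;1+\rho't_i-2\delta\;\ge\;1+\rho t_i .
\]
The final claim follows because $t_1\le3$, and $t_{i+1}\le t_i+3d_i\le4t_i$ for $i\ge1$.
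\end{proof}

\paragraph{Remark.}
Klein and Suri also observe that, among obstacles, \emph{Euclidean} relative error permits growth at a rate independent of $\lam$. The fences show this too, since Lemma~\ref{lem:lag} uses neither the bound $\eps<1/\lam$ nor the particular reports. Given $\rho<1$, take $\eps$ so large that $\rho'>\rho$, and always report the point of the $y$-axis at the target's height. The Euclidean error is at most $\delta$, while the tracker stays at least $1-\delta$ below the target. For small $\delta$ these reports are valid, and again $D(t_i)\ge D(0)+\rho t_i$ for $i\ge1$.

\section{Extension to Higher Dimensions}
\label{sec:dim}

All the results hold in $\mathbb{R}^n$ for $n\ge2$. The upper bounds do not refer to the dimension. In Theorems~\ref{thm:lower} and~\ref{thm:speed}, choose $v_\pm$ parallel to any one plane through $p$ and $q$; identity~\eqref{eq:lead} does not require the tracker to stay in that plane. In Theorem~\ref{thm:obslower}, replace each obstacle by its product with $\mathbb{R}^{n-2}$. Projection onto the first two coordinates keeps a free path free and does not increase its speed, so Lemma~\ref{lem:lag} still applies.

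\section{Conclusion}
\label{sec:end}

Both lower bounds become short once the distance is replaced by a quantity that the tracker can never reduce: the lead along a ray in the open plane, and the lag in height among the fences. Theorems~\ref{thm:obsupper} and~\ref{thm:obslower} also show that, for the best deterministic tracker and the worst environment, $\limsup_{t\to\infty}D(t)/t$ is $(2+o(1))/\lam$ as $\lam\to\infty$. In the open plane we chose brevity over the constant. Our coefficient of $t/\lam^2$ is smaller than the one implied by Lemma~2 of~\cite{KS}, and we do not determine the optimal value.

\begin{thebibliography}{9}

\bibitem{IMO}
58th International Mathematical Olympiad, Rio de Janeiro, 2017. Problem~3.

\bibitem{KS}
K.~Klein and S.~Suri.
\newblock Trackability with imprecise localization.
\newblock arXiv:1312.6573, 2013.

\bibitem{Rote}
G.~Rote.
\newblock Pursuit-evasion with imprecise target location.
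\newblock In \emph{Proc.\ 14th ACM--SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{VI}
J.~Vander Hook and V.~Isler.
\newblock Pursuit and evasion with uncertain bearing measurements.
\newblock Technical Report TR 14-002, Department of Computer Science and Engineering, University of Minnesota, 2014.

\end{thebibliography}

\end{document}
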